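# Exact learning rates for online pairwise learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning rate of the last iterate of the Online Pairwise lEaRning Algorithm (OPERA) for each individual kernel and distribution. Take step sizes γ_t ∝ t^{-θ} with θ ∈ (0,1), θ ≠ 1/2, a nonzero target in the reproducing kernel Hilbert space, and nondegenerate noise. We prove that the expected excess error has the exact order
$$T^{-\theta}+\sum_i(\alpha_i^2+\lambda_i^2)\prod_{t=2}^T(1-\gamma_t\lambda_i)^2,$$
where λ_i are the kernel eigenvalues and α_i are the coefficients of the target. This gives a necessary and sufficient condition for every polynomial rate. A high-probability version of the upper bound strictly improves the theorem of Chen and Lei. For θ < 1/2 we also obtain the sharp constant and a central limit theorem, with no regularity assumption on the target.

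**Keywords:** Pairwise learning; Online learning; Learning theory; Reproducing kernel Hilbert space; Lower bounds

## 1. Introduction

A supervised learner observes examples $z_t=(x_t,y_t)$ drawn independently from a probability measure $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ is compact and $\mathcal Y\subset[-M,M]$. In classification and regression, a model is charged for one example at a time. In ranking, metric learning and AUC maximization, it is charged for a pair of examples. The empirical error of such a pairwise problem has quadratically many terms, which makes online methods attractive.

Ying and Zhou [16] introduced OPERA, an unregularized online algorithm for the pairwise least squares loss in a reproducing kernel Hilbert space (RKHS). They proved a rate of order $T^{-1/3}$ up to logarithms. Chen and Lei [3] considered step sizes of order $t^{-\theta}$ with $\theta\in(\frac12,1)$. Assuming that the target has regularity $\beta>0$ and that the error has a minimizer in the RKHS, they bounded the excess error with probability $1-\delta$ by
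$$O\Big(T^{-\min(2\beta,1)(1-\theta)}\log^{k}(T/\delta)\log^3(eT)\Big),\qquad k=2+\Big\lceil\tfrac{2-2\theta}{2\theta-1}\Big\rceil. \tag{1.1}$$
This upper bound never reaches $T^{-1/2}$, and it does not tell us how fast the algorithm learns a given problem.

We replace (1.1) by matching upper and lower bounds for each problem. The difficulty is that OPERA reuses every example at all later steps, so its gradients are conditionally biased. Two observations overcome this. First, given the inputs, the iterates are bounded in every fixed direction for all $\theta\in(0,1)$. Second, later updates do not depend on the order of earlier examples. Comparing several orderings shows that later updates cannot cancel the noise absorbed in the first steps.

## 2. Main results

Let $K$ be a Mercer kernel on $\mathcal X^2$ with RKHS $\mathcal H_K$. Write $K_u=K(u,\cdot)$ and $\kappa=\sup_{u\in\mathcal X^2}\|K_u\|_K$. OPERA is defined by $f_1=f_2=0$ and
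$$f_{t+1}=f_t-\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)},\qquad \gamma_t=\frac{t^{-\theta}}{\mu},$$
where $\theta\in(0,1)$ and $\mu\ge\kappa^2$. The error $\mathcal E(f)=\iint(f(x,x')-y+y')^2\,d\rho\,d\rho$ is minimized by $\tilde f_\rho(x,x')=f_\rho(x)-f_\rho(x')$, where $f_\rho(x)=\mathbb E[y|x]$.

Let $\|\cdot\|_\rho$ be the norm of $L^2_\rho=L^2(\mathcal X^2,\rho_{\mathcal X}^2)$, and let $L_Kf=\int f(u)K_u\,d\rho_{\mathcal X}^2(u)$. We assume $L_K\ne0$. Denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its $L^2_\rho$-orthonormal eigenfunctions by $\psi_i\in\mathcal H_K$.

Put $\alpha_i=\langle\tilde f_\rho,\psi_i\rangle_\rho$. Then $\bar f=\sum_i\alpha_i\psi_i$ is the projection of $\tilde f_\rho$ onto the closure of $\mathcal H_K$, and the excess error is
$$R_T:=\mathcal E(f_{T+1})-\inf_{f\in\mathcal H_K}\mathcal E(f)=\|f_{T+1}-\bar f\|_\rho^2 .$$

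We use two conditions.

* **(A)** Some $f^*\in\mathcal H_K$ equals $\tilde f_\rho$ almost everywhere.
* **(N)** $f_\rho$ is not almost surely constant, and $\operatorname{Var}(y|x)\ge\sigma_0^2>0$ almost surely.

The hypotheses of [3] imply (A). Indeed, a minimizer $f^*\in\mathcal H_K$ must equal $\bar f$, and $\tilde f_\rho\in L_K^\beta(L^2_\rho)$ gives $\bar f=\tilde f_\rho$. Condition (N) is needed only for lower bounds.

With $\pi_T(\lambda)=\prod_{t=2}^T(1-\gamma_t\lambda)$, define
$$B_T=\sum_i\alpha_i^2\pi_T(\lambda_i)^2,\qquad V_T=\sum_i\lambda_i^2\pi_T(\lambda_i)^2,\qquad U_T=\sup_{u\in\mathcal X^2}\|\pi_T(L_K)K_u\|_\rho^2 .$$
The quantity $V_T$ is the mean of $\|\pi_T(L_K)K_u\|_\rho^2$ over $u$. Lemma 6 shows that $V_T\le U_T=o(T^{\theta-1})$ for every kernel.

The symbols $C$, $\lesssim$ and $\asymp$ involve constants that depend only on $K,\rho,\theta,\mu$. Asymptotic relations refer to $T\to\infty$. Our main theorem is proved in Section 4.5.

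**Theorem 1.** *Assume (A), and let $\theta\in(0,1)$ with $\theta\neq\frac12$.*

*(a) We have $\mathbb ER_T\lesssim B_T+V_T+T^{-\theta}$. If (N) also holds, then*
$$\mathbb ER_T\asymp B_T+V_T+T^{-\theta}. \tag{2.1}$$

*(b) For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le 2B_T+C\,(U_T+T^{-\theta})\log^3(2/\delta). \tag{2.2}$$

*Part (a) also holds for $\theta=\frac12$ if $\sum_i\lambda_i\log^2\lambda_i<\infty$.*

Since (2.1) is two-sided, it identifies the problems on which a given rate is attained.

**Corollary 2.** *Suppose the hypotheses of (2.1) hold.*

*(a) For $a>0$, we have $\mathbb ER_T=O(T^{-a})$ if and only if*
$$a\le\theta\quad\text{and}\quad\sum_{i:\lambda_i\le\varepsilon}(\alpha_i^2+\lambda_i^2)=O\big(\varepsilon^{a/(1-\theta)}\big)\ \text{ as }\varepsilon\to0 .$$
*If $L_K$ has infinite rank, this forces $a\le\min\{\theta,2-2\theta\}\le\frac23$.*

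*(b) If $\lambda_i\asymp i^{-1/\nu}$ with $0<\nu<1$, and $\tilde f_\rho\in L_K^\beta(L^2_\rho)$ with $\beta\ge1-\nu/2$, then*
$$\mathbb ER_T\asymp T^{-\min\{\theta,\,(2-\nu)(1-\theta)\}} .$$
*The best exponent over $\theta\in(0,1)$ is exactly $\frac{2-\nu}{3-\nu}>\frac12$.*

The next theorem, proved in Section 4.3, gives the sharp constant. Define population gradient descent by $g_2=0$ and $g_{t+1}=g_t-\gamma_tL_K(g_t-\tilde f_\rho)$, so that $\|g_{T+1}-\bar f\|^2_\rho=B_T$. Put
$$\zeta(z)=\int\big(y-y'-\bar f(x,x')\big)K_{(x,x')}\,d\rho(z'),\qquad\tau=\mathbb E\|\zeta(z)\|_K^2 .$$
Let $\Lambda_T$ equal $T^{1-2\theta}$, $\log^2T$ or $1$ according as $\theta<\frac12$, $\theta=\frac12$ or $\theta>\frac12$.

**Theorem 3.** *(a) Suppose either that $\theta<\frac12$, with $K$ and $\rho$ arbitrary, or that (A) holds and $\Lambda_TV_T=o(\gamma_T)$. Then*
$$\mathbb ER_T=(1+o(1))B_T+\big(\tfrac\tau2+o(1)\big)\gamma_T .$$
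*Moreover, $\gamma_T^{-1/2}(f_{T+1}-g_{T+1})$ converges in distribution in $L^2_\rho$ to the centered Gaussian element $\sum_iG_i\psi_i$ with*
$$\mathbb E[G_iG_k]=\frac{\mathbb E[\langle\zeta,\psi_i\rangle_\rho\langle\zeta,\psi_k\rangle_\rho]}{\lambda_i+\lambda_k}.$$

*(b) If $\theta>\frac12$, then $\mathbb ER_T=(1+o(1))B_T+o(T^{\theta-1})$ for arbitrary $K$ and $\rho$.*

The two observations from the introduction take the following form. They are proved in Sections 4.2 and 4.4. We write $\mathbf x=(x_1,x_2,\dots)$.

**Proposition 4.** *Assume (A). For all $t\ge2$, $p\ge2$ and every $h\in\mathcal H_K$, possibly depending on $\mathbf x$,*
$$\mathbb E\big[|\langle f_t-f^*,h\rangle_K|^p\,\big|\,\mathbf x\big]^{1/p}\le C\sqrt p\,\|h\|_K .$$

**Proposition 5.** *If $\theta>\frac12$ and (N) holds, then $V_T\le C\,\mathbb ER_T+o(\gamma_T)$.*

## 3. Related work and discussions

**Comparison with (1.1).** Under the hypotheses of [3], each of $B_T$, $U_T$ and $T^{-\theta}$ is $o(T^{\theta-1})$. Hence (2.2) gives
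$$R_T\le o\big(T^{-(1-\theta)}\big)\log^3(2/\delta).$$
All factors of $\log T$ disappear, and the power of $\log(1/\delta)$ stays bounded as $\theta\downarrow\frac12$. If the eigenfunctions are uniformly bounded, then $U_T\lesssim V_T$, so the rates of Corollary 2(b) also hold with high probability.

For $\theta>\frac12$, the exponent $1-\theta$ cannot be raised without information on the kernel. To see this, let $x$ be uniform on $[0,1]$ and $y=\cos(\pi x)\pm1$ with an independent fair sign. Take $K=\sum_i\lambda_i\psi_i\otimes\psi_i$ with
$$\psi_i(x,x')=\cos(\pi ix)-\cos(\pi ix'),\qquad\lambda_i=\frac1{i\log^2(i+1)} .$$
Then $\tilde f_\rho=\psi_1$ has every regularity $\beta$, but $\sum_{\lambda_i\le\varepsilon}\lambda_i^2\asymp\varepsilon/\log^2\varepsilon$. Corollary 2(a) excludes every $a>1-\theta$.

**Other pairwise results.** Boissier et al. [2] obtained rates close to $T^{-1}$ for linear models. This agrees with (2.1), since $B_T$ and $V_T$ decay faster than any power in finite rank. Wang and Hu [13] proved nearly minimax upper bounds for a different, regularized algorithm. To our knowledge, no lower bound or limit law of the above kind has been published for OPERA.

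**Pointwise results.** For pointwise online learning, Ying and Pontil [15] gave capacity-independent rates. Guo and Shi [6] proved the upper bound $T^{-(2-\nu)/(3-\nu)}$ and asked whether its saturation in $\beta$ comes from the algorithm or from the analysis. Corollary 2(b) settles the corresponding question for OPERA.

Berthier et al. [1] showed that irregular feature vectors slow down noiseless stochastic gradient descent, a mechanism similar to the one behind $V_T$. Two-sided bounds and exact risks under specific assumptions on the features appear in [14] and [4]. These analyses use conditionally unbiased gradients. The variance condition in (N) was used in [9] to prove the saturation of ridge regression.

**Techniques.** The split into martingale and history terms is from [16], and the use of traces is from [6]. The self-improving estimate in Lemma 10 is in the spirit of the induction in [3]. Proposition 4 is a conditional, pairwise analogue of a covariance bound in [8], and it rests on the energy inequality for least mean squares [7]. The form of the covariance in Theorem 3 is classical in the presence of a spectral gap [5, 12].

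**Scope.** The lower bound in (2.1) is in expectation. We do not determine the exact order when $\theta=\frac12$ and $\sum_i\lambda_i\log^2\lambda_i=\infty$.

## 4. Proofs

### 4.1. Preliminaries and error decomposition

Unmarked norms and inner products are those of $\mathcal H_K$. Write $L=L_K$, so that $\|h\|_\rho=\|L^{1/2}h\|$. The functions $\phi_i=\sqrt{\lambda_i}\psi_i$ form an orthonormal basis of $(\ker L)^\perp\subset\mathcal H_K$, and this subspace contains $K_u$ for almost every $u$.

Put $[X]_p=(\mathbb E\|X\|^p)^{1/p}$, and let $\mathbb E_t$ denote expectation given $z_1,\dots,z_t$. We use two known inequalities.

* **Pinelis [10, Theorem 4.1].** For martingale differences $M_t$ in a separable Hilbert space and $p\ge2$, with an absolute constant,
$$\Big[\sum_tM_t\Big]_p\lesssim p\Big[\max_t\|M_t\|\Big]_p+\sqrt p\,\Big[\sum_t\mathbb E_{t-1}\|M_t\|^2\Big]_{p/2}^{1/2}. \tag{4.1}$$

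* **Tropp [11, Theorem 7.7.1].** Let $X_j$ be independent centered symmetric matrices with $\|X_j\|\le\ell$ and $\sum_j\mathbb EX_j^2\preceq\Sigma$. For $s\ge\|\Sigma\|^{1/2}+\ell/3$,
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge s\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{s^2/2}{\|\Sigma\|+\ell s/3}\Big). \tag{4.2}$$

We may assume $T\ge4$. Sums over $t$ are restricted to $2\le t\le T$. Call $t$ *early* if $t\le T/2$ and *late* otherwise. Set
$$S_t=\sum_{k=2}^t\gamma_k\asymp t^{1-\theta},\qquad s_t=S_T-S_t,\qquad\omega_t(\lambda)=\prod_{k=t+1}^T(1-\gamma_k\lambda)\le e^{-\lambda s_t},\qquad A_t=L^{1/2}\omega_t(L).$$
For early $t$ we have $s_t\asymp S_T$, and for late $t$ we have $\gamma_t\asymp\gamma_T\asymp S_T/T$. For all $t$, we have $(t/T)\gamma_t\le\gamma_T$. Spectral calculus and comparison with integrals give
$$\|A_t\|^2+\|A_tL^{1/2}\|\lesssim\frac1{1+s_t},\qquad\sum_t\frac{\gamma_t}{(1+s_t)^{c}}\lesssim\begin{cases}\sqrt{S_T},&c=\frac12,\\ \log T,&c=1,\\ 1,&c=2.\end{cases} \tag{4.3}$$

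Define also
$$h_t=\int\|A_tK_u\|^2d\rho_{\mathcal X}^2(u),\qquad\bar h_t=\sup_u\|A_tK_u\|^2,\qquad\chi(s)=\sup_u\langle Le^{-sL}K_u,K_u\rangle,$$
$$\Lambda_{n,T}=\Big(\sum_{t>n}t^{-\theta-1/2}\Big)^2+\sum_{t>n}t^{-2\theta}.$$
Then $\Lambda_{1,T}\asymp\Lambda_T$, and $\Lambda_{n,T}\lesssim n^{1-2\theta}$ if $\theta>\frac12$.

**Lemma 6.** *We have $\chi(s)=o(1/s)$, and hence $U_T=o(1/S_T)$. For $0\le\lambda\le\kappa^2$,*
$$\sum_t\gamma_t\lambda e^{-\lambda s_t}\le e,\qquad\omega_t(\lambda)^2\lesssim\pi_T(\lambda)^2+(t/T)^2e^{-\lambda s_t}. \tag{4.4}$$
*Moreover, $h_t\lesssim V_T+(t/T)^2\chi(s_t)$, and uniformly in $n\ge1$,*
$$\sum_{t>n}\gamma_t\sqrt{h_t/t}\le C\sqrt{\Lambda_{n,T}V_T}+o(\sqrt{\gamma_T}),\qquad\sum_{t\ \mathrm{early}}\gamma_t^2h_t\le C\Lambda_TV_T+o(\gamma_T). \tag{4.5}$$
*The last three bounds also hold with $(\bar h_t,U_T)$ in place of $(h_t,V_T)$.*

*Proof.* The operators $sLe^{-sL}$ are uniformly bounded and tend strongly to zero as $s\to\infty$. The convergence is therefore uniform on the compact set $\{K_u:u\in\mathcal X^2\}$. This gives $\chi(s)=o(1/s)$, and $U_T\le\chi(2S_T)$.

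The first part of (4.4) follows by summing
$$\gamma_t\lambda e^{-\lambda s_t}\le e\int_{s_t}^{s_t+\gamma_t}\lambda e^{-\lambda s}\,ds .$$
For the second part, $\gamma_k\lambda\le2^{-\theta}<1$ implies, for some $c=c(\theta)$,
$$\pi_t(\lambda)\ge e^{-c\lambda S_t}. \tag{4.6}$$
If $\lambda S_t\le1$, then $\omega_t=\pi_T/\pi_t\le e^c\pi_T$. Otherwise,
$$\omega_t(\lambda)^2\le e^{-\lambda s_t}e^{1-S_T/S_t}\lesssim(t/T)^2e^{-\lambda s_t},$$
because $S_T/S_t\gtrsim(T/t)^{1-\theta}$.

The bounds on $h_t$ and $\bar h_t$ follow from (4.4). When they are inserted in (4.5), the terms containing $\chi$ are at most constant multiples of
$$T^{-1/2}\sum_t\gamma_t\sqrt{\chi(s_t)}=o\big(\sqrt{S_T/T}\big)\quad\text{and}\quad\gamma_T\sum_{t\ \mathrm{early}}\gamma_t\chi(s_t)=o(\gamma_T).\qquad\square$$

Write $K_{tj}=K_{(x_t,x_j)}$ and $\hat L_tf=\frac1{t-1}\sum_{j<t}f(x_t,x_j)K_{tj}$. On $\mathcal H_K$ we have $0\preceq\gamma_t\hat L_t\preceq I$. Put
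$$L_{x'}=\int K_{(x,x')}\otimes K_{(x,x')}\,d\rho_{\mathcal X}(x),\qquad\tilde L_t=\mathbb E_{t-1}\hat L_t=\frac1{t-1}\sum_{j<t}L_{x_j},\qquad D_t=\tilde L_t-L .$$
Let
$$d_t=f_t-g_t,\qquad b_t=g_t-\bar f=-\pi_{t-1}(L)\bar f,\qquad\xi_t=\frac1{t-1}\sum_{j<t}\big(y_t-y_j-\bar f(x_t,x_j)\big)K_{tj}.$$
Since $L(\tilde f_\rho-\bar f)=0$, we have $\mathbb E\xi_t=\mathbb E\zeta=0$ and
$$d_{t+1}=(I-\gamma_tL)d_t+\gamma_t\big(\xi_t-(\hat L_t-L)(b_t+d_t)\big).$$
Iterating gives the error decomposition
$$L^{1/2}d_{T+1}=\sum_t\gamma_tA_t\big(\xi_t-(\hat L_t-L)(b_t+d_t)\big). \tag{4.7}$$
We compare $d_{T+1}$ with a sum of independent terms, setting
$$Z_T=\sum_{t\ \mathrm{late}}\gamma_t\omega_t(L)\zeta(z_t),\qquad\Delta_T=d_{T+1}-Z_T .$$

**Lemma 7.** *We have $\mathbb E\|Z_T\|_\rho^2/\gamma_T\to\tau/2$, and $\gamma_T^{-1/2}Z_T$ converges in distribution to the Gaussian element of Theorem 3.*

*Proof.* For eigenvalues $\lambda,\lambda'>0$, telescoping gives
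$$\sum_t\gamma_t(\lambda+\lambda'-\gamma_t\lambda\lambda')\,\omega_t(\lambda)\omega_t(\lambda')=1-\pi_T(\lambda)\pi_T(\lambda')\to1 .$$
For fixed $\varepsilon\in(0,1)$, the terms with $t\le(1-\varepsilon)T$ are smaller than any power of $1/T$. The other terms satisfy $1\le\gamma_t/\gamma_T\le(1-\varepsilon)^{-\theta}$. Therefore
$$\gamma_T^{-1}\sum_{t\ \mathrm{late}}\gamma_t^2\omega_t(\lambda)\omega_t(\lambda')\to\frac1{\lambda+\lambda'},$$
which identifies the limiting covariances.

The $\zeta(z_t)$ are i.i.d. and square integrable, and their normalized weights are $O(\sqrt{\gamma_T})$. So Lindeberg's theorem applies to any finite set of coordinates. Finally, (4.4) gives
$$\gamma_T^{-1}\mathbb E\langle Z_T,\psi_i\rangle_\rho^2\lesssim\mathbb E\langle\zeta,\phi_i\rangle^2 .$$
The right side sums to $\tau$, and the left side tends to $\frac12\mathbb E\langle\zeta,\phi_i\rangle^2$. This yields tightness and, by dominated convergence, the limit $\tau/2$. $\square$

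**Lemma 8.** *Let $\varphi_t(z,z')$ be deterministic functions with $\mathbb E\varphi_t^2\lesssim1$. Put $X_t=\frac1{t-1}\sum_{j<t}\varphi_t(z_t,z_j)K_{tj}$ and $Y_t=\mathbb E[X_t|z_t]$. Then*
$$\Big[\sum_t\gamma_tA_t(X_t-\mathbb EX_t)-\sum_{t\ \mathrm{late}}\gamma_tA_t(Y_t-\mathbb EY_t)\Big]_2^2\le C\Lambda_TU_T+o(\gamma_T).$$
*If $|\varphi_t|\lesssim1$ almost surely, then $U_T$ can be replaced by $V_T$.*

*Proof.* Given $z_t$, the vector $X_t-Y_t$ is an average of $t-1$ i.i.d. centered vectors. Hence $[A_t(X_t-Y_t)]_2^2\lesssim\bar h_t/t$. The $Y_t$ are independent, and $[A_tY_t]_2^2\lesssim\bar h_t$. For bounded $\varphi_t$, both estimates hold with $h_t$.

Apply the triangle inequality to the terms $X_t-Y_t$, and orthogonality to the early terms $Y_t-\mathbb EY_t$. Then use (4.5). $\square$

### 4.2. Weak boundedness of the iterates

Let $\Pi_t=(I-\gamma_T\hat L_T)\cdots(I-\gamma_{t+1}\hat L_{t+1})$, with $\Pi_T=I$. The algorithm is linear in the outputs:
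$$f_{T+1}=\sum_{j=1}^Ty_jv_j,\qquad v_j=\sum_{i<j}\frac{\gamma_j}{j-1}\Pi_jK_{ji}-\sum_{t>j}\frac{\gamma_t}{t-1}\Pi_tK_{tj}. \tag{4.8}$$
The vectors $v_j$ depend only on $\mathbf x$.

*Proof of Proposition 4.* Put $w_t=\Pi_t^*h$. Then $w_{t-1}=(I-\gamma_t\hat L_t)w_t$, so
$$\|w_{t-1}\|^2\le\|w_t\|^2-\gamma_t\langle\hat L_tw_t,w_t\rangle .$$
Summing over $t$ gives
$$\sum_t\sum_{j<t}\frac{\gamma_t}{t-1}w_t(x_t,x_j)^2\le\|h\|^2 .$$
By (4.8), $\langle v_j,h\rangle$ is a signed weighted sum of the values $w_t(x_t,x_i)$ over the pairs $i<t$ that contain $j$. The weights $\gamma_t/(t-1)$ in this sum total at most
$$c_0=\gamma_2+\sum_{k=2}^\infty\frac{\gamma_k}{k-1}<\infty .$$
Each pair occurs for two values of $j$. The Cauchy–Schwarz inequality therefore gives $\sum_j\langle v_j,h\rangle^2\le2c_0\|h\|^2$.

Let $\epsilon_j=y_j-f_\rho(x_j)$. Under (A), almost surely,
$$f_{T+1}-f^*=-\Pi_1f^*+\sum_j\epsilon_jv_j,\qquad\|\Pi_1\|\le1 .$$
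Given $\mathbf x$, the $\epsilon_j$ are independent, centered and bounded by $2M$. Hoeffding's inequality gives the moment bound, and the argument applies to every horizon. $\square$

Call a sequence $(w_t)$ *weakly bounded* if $w_t$ depends only on $z_1,\dots,z_{t-1}$ and $\mathbb E[\langle w_t,h\rangle^2|\mathbf x]\lesssim\|h\|^2$ for every $\mathbf x$-measurable $h$. For an $\mathbf x$-measurable Hilbert–Schmidt operator $Q$, expanding $\|Qw_t\|^2$ in an orthonormal basis gives
$$\mathbb E\big[\|Qw_t\|^p\,\big|\,\mathbf x\big]^{1/p}\lesssim\sqrt p\,\|Q\|_{HS} \tag{4.9}$$
for $p=2$. For $w_t=f_t-f^*$, Proposition 4 and Minkowski's inequality in $L^{p/2}$ give (4.9) for every $p\ge2$.

**Lemma 9.** *Let $(w_t)_{t>n}$ be weakly bounded, and put $P_{n,T}=\sum_{t>n}\gamma_tA_t(\hat L_t-L)w_t$. Then*
$$[P_{n,T}]_2^2\le C\Lambda_{n,T}V_T+O(\gamma_T),$$
*with $C$ independent of $n$. If $\mathbb E\|w_t\|_\rho^2\to0$, then $O(\gamma_T)$ can be replaced by $o(\gamma_T)$.*

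*Proof.* Split $\hat L_t-L=D_t+(\hat L_t-\tilde L_t)$. Independence gives $\mathbb E\|A_tD_t\|_{HS}^2\le\kappa^2h_t/(t-1)$. By (4.9), $[A_tD_tw_t]_2\lesssim\sqrt{h_t/t}$, so (4.5) controls the sum of these terms.

The remaining terms are martingale differences. Put $c_{t,i}=\mathbb E\langle\hat L_tw_t,\phi_i\rangle^2$. Jensen's inequality and weak boundedness give
$$c_{t,i}\le\frac1{t-1}\sum_{j<t}\mathbb E\big[w_t(x_t,x_j)^2\phi_i(x_t,x_j)^2\big]\lesssim\lambda_i .$$
By (4.4), the second moment of the martingale is at most
$$\sum_i\sum_{t>n}\gamma_t^2\lambda_i\omega_t(\lambda_i)^2c_{t,i}\lesssim\Lambda_{n,T}V_T+\gamma_T\sum_i\sum_{t>n}\gamma_t\lambda_ie^{-\lambda_is_t}c_{t,i}. \tag{4.10}$$
The last inner sum is $O(\lambda_i)$, and $\sum_i\lambda_i\le\kappa^2$. This proves the first claim.

For the second claim, write $\langle\hat L_tw_t,\phi_i\rangle=\langle w_t,\hat L_t\phi_i\rangle$. The vector $\hat L_t\phi_i$ differs from
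$$\int\phi_i(x_t,x')K_{(x_t,x')}\,d\rho_{\mathcal X}(x')$$
by an $\mathbf x$-measurable vector of mean square $O(1/t)$. Since $w_t$ is weakly bounded and independent of $x_t$,
$$c_{t,i}\lesssim\mathbb E\|w_t\|_\rho^2+1/t\to0 .$$
Each inner sum on the right of (4.10) therefore tends to zero. Dominated convergence over $i$ finishes the proof. $\square$

Now assume (A). The sequence $b_t+d_t=f_t-f^*$ is weakly bounded. In (4.7), apply Lemma 8 to $\xi_t$ and Lemma 9 to the other term. Together with Lemma 7, this gives
$$\mathbb E\|d_{T+1}\|_\rho^2\lesssim\Lambda_TV_T+\gamma_T\to0 .$$
Since $B_T\to0$, we get $\mathbb E\|f_t-f^*\|_\rho^2\to0$. The second claim of Lemma 9 now yields
$$\mathbb E\|\Delta_T\|_\rho^2\le C\Lambda_TV_T+o(\gamma_T)\qquad\text{under (A).} \tag{4.11}$$

### 4.3. Proof of Theorem 3

We first control $\Delta_T$ without assuming (A).

**Lemma 10.** *Let $\theta\ne\frac12$ and $\vartheta=\min\{\theta,1-\theta\}$. For arbitrary $K$ and $\rho$, we have $\mathbb E\|\Delta_T\|_\rho^2=o(T^{-\vartheta})$.*

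*Proof.* **Step 1: the terms without $d_t$.** By Lemma 6, $\Lambda_TU_T=o(T^{-\vartheta})$. Apply Lemma 8 to $\xi_t$ and to $\hat L_tb_t$. The first late sum is $L^{1/2}Z_T$. By (4.4), the second has mean square at most
$$\int\sum_{t\ \mathrm{late}}\gamma_t^2b_t(u)^2\|A_tK_u\|^2d\rho_{\mathcal X}^2(u)\lesssim\gamma_T\Big\|\max_{t\ \mathrm{late}}|b_t|\Big\|_\rho^2 .$$
Since $b_{t+1}-b_t=-\gamma_tLb_t$, the last norm is at most $\|b_T\|_\rho+\sum_{t\ \mathrm{late}}\gamma_t\|Lb_t\|_\rho$. This tends to zero, because $\|Lb_t\|_\rho=o(1/S_t)$ by dominated convergence in the eigenbasis. Thus
$$\big[L^{1/2}\Delta_T+W_T\big]_2=o(T^{-\vartheta/2}),\qquad W_T:=\sum_t\gamma_tA_t(\hat L_t-L)d_t . \tag{4.12}$$

**Step 2: the RKHS norm.** Put $\eta_t=\xi_t-(\hat L_t-L)b_t$, so that $d_{t+1}=d_t-\gamma_t\hat L_td_t+\gamma_t\eta_t$. Since $\gamma_t\hat L_t^2\preceq\hat L_t$,
$$\|d_{t+1}\|^2\le\|d_t\|^2+2\gamma_t\langle d_t,\eta_t\rangle+2\gamma_t^2\|\eta_t\|^2 .$$
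We have $[\eta_t]_2\lesssim1$. Also $[\mathbb E_{t-1}\eta_t]_2\lesssim t^{-1/2}$, because $\mathbb E_{t-1}\eta_t$ is an average of i.i.d. centered vectors. Taking expectations and summing shows that $k_T=\max_{t\le T+1}[d_t]_2$ satisfies
$$k_T^2\lesssim\sqrt{\Lambda_T}\,k_T+\Lambda_T .$$
Hence $[d_t]_2^2\lesssim\Lambda_t$. The recursions for $f_t$ and $g_t$ also give the deterministic bound $\|d_t\|\le4M\kappa S_t\lesssim t$.

**Step 3: relative concentration.** Let $J_t=(L+S_t^{-1}I)^{1/2}$ and $N_t=[J_td_t]_2$. By Step 2,
$$N_t^2\le\mathbb E\|d_t\|_\rho^2+Ct^{-\vartheta}. \tag{4.13}$$
The operators $(t-1)^{-1}J_t^{-1}L_{x_j}J_t^{-1}$ lie between $0$ and $\ell I$, where $\ell=\kappa^2S_t/(t-1)\asymp t^{-\theta}$. The sum of their variances is bounded by $\Sigma=\ell LJ_t^{-2}$, which satisfies $\|\Sigma\|\asymp\ell$ and $\operatorname{tr}\Sigma\lesssim\ell S_t$.

Apply (4.2) to their centered compressions to $\operatorname{span}(\phi_1,\dots,\phi_m)$, and let $m$ increase. This gives
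$$\|J_t^{-1}D_tJ_t^{-1}\|\lesssim t^{-\theta/2}\log t$$
outside an event of probability $O(t^{-6})$. On that event the norm is still $O(t)$. Consequently,
$$[J_t^{-1}D_td_t]_2\lesssim t^{-\theta/2}N_t\log t+t^{-1},\qquad[\hat L_td_t]_2^2\le\kappa^2\,\mathbb E\langle\tilde L_td_t,d_t\rangle\lesssim N_t^2+t^{-2}.$$

**Step 4: a self-improving bound.** Fix $0<a<\min\{\vartheta/2,|\theta-\frac12|\}$, and put $Q_T=1+\max_{2\le t\le T}t^aN_t$. Split $W_T$ as in Lemma 9, and use $\|A_tJ_t\|\le\|A_tL^{1/2}\|+S_t^{-1/2}\|A_t\|$. Step 3 and (4.3) give
$$\frac{[W_T]_2}{Q_T}\lesssim\Big(\sum_t\frac{\gamma_t^2t^{-2a}}{1+s_t}\Big)^{1/2}+\sum_t\gamma_t\Big(\frac1{1+s_t}+\frac1{\sqrt{(1+s_t)S_t}}\Big)t^{-\theta/2-a}\log t .$$
The same estimate holds for the part of $W_T$ over any range of indices. By (4.3), the late indices contribute $O(T^{-\theta/2-a}\log^2T)$. The early indices $t>n$ contribute at most a constant times
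$$S_T^{-1/2}\Big\{\Big(\sum_{t>n}t^{-2\theta-2a}\Big)^{1/2}+\sum_{t>n}t^{-1/2-\theta-a}\log t\Big\}. \tag{4.14}$$
If $\theta<\frac12$, this is $O(T^{-\theta/2-a}\log T)$. If $\theta>\frac12$, it is at most $\varepsilon_nS_T^{-1/2}$, where $\varepsilon_n\to0$ does not depend on $T$.

Taking $n=1$ gives $[W_T]_2\lesssim Q_TT^{-\vartheta/2}$ in both cases. By (4.12), (4.13) and Lemma 7,
$$(T+1)^aN_{T+1}\lesssim Q_TT^{a-\vartheta/2}.$$
So $Q_{T+1}\le\max\{Q_T,1+Q_T/2\}$ for large $T$, and $(Q_T)$ is bounded.

For $\theta<\frac12$, this proves $[W_T]_2=o(T^{-\vartheta/2})$. For $\theta>\frac12$, each fixed index $t\le n$ contributes at most
$$2\kappa\gamma_t\sqrt{\chi(s_t)}\,[d_t]_2=o(S_T^{-1/2}).$$
Letting $T\to\infty$ and then $n\to\infty$ in (4.14) gives the same conclusion. The lemma follows from (4.12). $\square$

*Proof of Theorem 3.* We have $f_{T+1}-\bar f=b_{T+1}+Z_T+\Delta_T$, where $b_{T+1}$ is deterministic and $\mathbb EZ_T=0$. Therefore
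$$\Big|\sqrt{\mathbb ER_T}-\sqrt{B_T+\mathbb E\|Z_T\|_\rho^2}\Big|\le\sqrt{\mathbb E\|\Delta_T\|_\rho^2}. \tag{4.15}$$
In part (a), Lemma 10 or (4.11) gives $\mathbb E\|\Delta_T\|_\rho^2=o(\gamma_T)$, so both claims follow from Lemma 7. In part (b), both $\mathbb E\|Z_T\|_\rho^2$ and $\mathbb E\|\Delta_T\|_\rho^2$ are $o(T^{\theta-1})$. $\square$

### 4.4. Proof of Proposition 5

In this subsection, $(a,b,c)$ ranges over the permutations of $(1,2,3)$.

**Lemma 11.** *Let $0<r\le\frac12$, $r'\ge0$ and $r+r'<1$. Suppose real numbers $w_{ab},q_{ab}$ satisfy*
$$|q_{ab}-w_{ab}|\le\tfrac{r'}2\big(|w_{ca}|+|w_{cb}|\big). \tag{4.16}$$
*Then, with a constant depending only on $r$ and $r'$,*
$$\max|w_{ab}|\le C\max\Big(|q_{ab}+q_{ba}|+\big|q_{ab}-r(w_{ab}+w_{ac}+w_{ca})\big|\Big).$$

*Proof.* The set defined by (4.16) and $\max|w_{ab}|=1$ is compact. By homogeneity, it suffices to show that $w=0$ whenever the right side vanishes. Put
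$$\sigma_c=\frac{w_{ab}+w_{ba}}2,\qquad\delta_{ab}=\frac{w_{ab}-w_{ba}}2,\qquad m_c=\frac{|w_{ab}|+|w_{ba}|}2=\max\{|\sigma_c|,|\delta_{ab}|\}.$$
Vanishing of the right side gives
$$\sigma_1+\sigma_2+\sigma_3=0,\qquad q_{ab}=-q_{ba}=r(\delta_{ab}+\sigma_b-\sigma_a).$$
The larger of $|w_{ab}-q_{ab}|$ and $|w_{ba}-q_{ba}|$ is therefore
$$E_c=|\sigma_c|+\big|(1-r)\delta_{ab}-r(\sigma_b-\sigma_a)\big| .$$
We claim that
$$E_c\ge(1-r)m_c+r\big(2|\sigma_c|-|\sigma_a|-|\sigma_b|\big).$$
If $m_c=|\sigma_c|$, this follows from $E_c\ge|\sigma_c|$ and $|\sigma_c|\le|\sigma_a|+|\sigma_b|$. If $m_c=|\delta_{ab}|$, it follows from the triangle inequality and $2r\le1$.

Summing over $c$ and using (4.16), we obtain
$$(1-r)\sum_cm_c\le\sum_cE_c\le r'\sum_cm_c .$$
Hence every $m_c$ is zero. $\square$

*Proof of Proposition 5.* For $3\le n<T$, let $H_n=(\mathbb E\|\Pi_nK_{12}\|_\rho^2)^{1/2}$. The operator $\Pi_n$ is a symmetric function of $x_1,\dots,x_n$. Hence
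$$\mathbb E\|\Pi_nK_{ij}\|_\rho^2=H_n^2\qquad\text{for all distinct }i,j\le n. \tag{4.17}$$

**Step 1: $H_3^2\lesssim\mathbb ER_T$.** Conditioning on $\mathbf x$ in (4.8) gives
$$\mathbb ER_T\ge\sigma_0^2\sum_j\mathbb E\|v_j\|_\rho^2 .$$
Run the algorithm with the first three examples in the orders $(a,b,c)$, $(b,a,c)$ and $(b,c,a)$, leaving the later examples unchanged. Let $v',v'',v'''$ be the respective coefficients of $y_a$ in $f_{T+1}$. They have the laws of $v_1,v_2,v_3$.

Put
$$O_c=I-\tfrac{\gamma_3}2\big(K_{ca}\otimes K_{ca}+K_{cb}\otimes K_{cb}\big),\qquad\varrho_a=\sum_{t\ge4}\frac{\gamma_t}{t-1}\Pi_tK_{ta}.$$
The operators $\Pi_t$ with $t\ge3$ are the same in all three runs, so
$$\begin{aligned}
v'&=\Pi_3\big(-\gamma_2O_cK_{ba}-\tfrac{\gamma_3}2K_{ca}\big)-\varrho_a,\\
v''&=\Pi_3\big(\gamma_2O_cK_{ab}-\tfrac{\gamma_3}2K_{ca}\big)-\varrho_a,\\
v'''&=\tfrac{\gamma_3}2\Pi_3(K_{ab}+K_{ac})-\varrho_a .
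\end{aligned}$$
Fix $u\in\mathcal X^2$, and set $w_{ab}=(\Pi_3K_{ab})(u)$ and $q_{ab}=(\Pi_3O_cK_{ab})(u)$. Then (4.16) holds with $r'=\gamma_3\kappa^2\le3^{-1/2}$. With $r=\gamma_3/(2\gamma_2)\le6^{-1/2}$,
$$q_{ab}+q_{ba}=\frac{(v''-v')(u)}{\gamma_2},\qquad q_{ab}-r(w_{ab}+w_{ac}+w_{ca})=\frac{(v''-v''')(u)}{\gamma_2}.$$
Since $3^{-1/2}+6^{-1/2}<1$, Lemma 11 applies. Squaring its conclusion, integrating over $u$ and taking expectations gives
$$H_3^2\lesssim\sum_{j\le3}\mathbb E\|v_j\|_\rho^2\lesssim\mathbb ER_T .$$

**Step 2: $H_n\le2^{n-3}H_3$.** For $n\ge4$,
$$\Pi_{n-1}K_{12}=\Pi_nK_{12}-\frac{\gamma_n}{n-1}\sum_{j<n}\langle K_{12},K_{nj}\rangle\,\Pi_nK_{nj}.$$
By (4.17) and the triangle inequality, $H_{n-1}\ge(1-\gamma_n\kappa^2)H_n\ge H_n/2$.

**Step 3: a large fixed $n$.** Define $w_{n+1}=K_{12}$ and $w_{t+1}=(I-\gamma_t\hat L_t)w_t$ for $t>n$. Then $\|w_t\|\le\kappa$, so this sequence is weakly bounded uniformly in $n$. Also $w_{T+1}=\Pi_nK_{12}$, and
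$$L^{1/2}w_{T+1}=A_nK_{12}-P_{n,T},\qquad V_T\le h_n=[A_nK_{12}]_2^2\le\chi(s_n).$$
The first claim of Lemma 9 shows that $\mathbb E\|w_t\|_\rho^2\to0$. The second then gives
$$[P_{n,T}]_2^2\le Cn^{1-2\theta}V_T+o(\gamma_T).$$
Fix $n\ge3$ with $Cn^{1-2\theta}\le\frac14$. Then $H_n\ge\frac12\sqrt{V_T}-o(\sqrt{\gamma_T})$. Steps 1 and 2 complete the proof. $\square$

### 4.5. Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(a).* Under (A),
$$\langle\zeta(z),f^*\rangle=(y-f_\rho(x))\big(f_\rho(x)-\mathbb Ef_\rho\big),$$
so (N) implies $\tau>0$.

If $\theta<\frac12$, Lemma 6 gives $\Lambda_TV_T=o(\gamma_T)$. The same holds for $\theta=\frac12$ under the stated summability condition. This follows from dominated convergence and the bound $\lambda Se^{-2\lambda S}\log^2S\lesssim1+\log^2\lambda$. In both cases, Theorem 3(a) gives the result.

Let $\theta>\frac12$. The upper bound follows from (4.11), (4.15) and Lemma 7. Under (N), the same three statements give
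$$B_T+\gamma_T\le C\,\mathbb ER_T+CV_T+o(\gamma_T).$$
By Proposition 5, $B_T+V_T+\gamma_T\le C\,\mathbb ER_T+o(\gamma_T)$. Absorbing the last term proves (2.1). $\square$

*Proof of Theorem 1(b).* Let $p\ge4$, $e_t=f_t-f^*$ and $\Theta_T=\Lambda_TU_T+\gamma_T$. Put
$$X_t=\xi_t-\hat L_te_t=\frac1{t-1}\sum_{j<t}\big(\epsilon_t-\epsilon_j-e_t(x_t,x_j)\big)K_{tj},\qquad M_t=\gamma_tA_t(X_t-\mathbb E_{t-1}X_t).$$
Then (4.7) becomes
$$L^{1/2}d_{T+1}=\sum_tM_t+\sum_t\gamma_tA_t\big(\mathbb E_{t-1}\xi_t-D_te_t\big).$$

Consider the second sum. Both $A_t\mathbb E_{t-1}\xi_t$ and $A_tD_t$ are averages of $t-1$ i.i.d. centered elements of norm $O(\bar h_t^{1/2})$, the latter in the Hilbert–Schmidt norm. By (4.1), their $L^p$ norms are $O(p\sqrt{\bar h_t/t})$. By (4.9) and (4.5), the second sum has $L^p$ norm $O(p^{3/2}\sqrt{\Theta_T})$.

For the martingale, Proposition 4 gives $[M_t]_p\lesssim\sqrt p\,\gamma_t\bar h_t^{1/2}$, and Lemma 6 gives
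$$\gamma_t^2\bar h_t\lesssim\gamma_t^2U_T+\frac{\gamma_T\gamma_t}{1+s_t}.$$
Since $p\ge4$, (4.3) yields
$$\Big[\max_t\|M_t\|\Big]_p\le\Big(\sum_t[M_t]_p^4\Big)^{1/4}\lesssim\sqrt{p\,\Theta_T}.$$

The conditional variances satisfy
$$\mathbb E_{t-1}\|M_t\|^2\lesssim\frac{\gamma_t^2}{t-1}\sum_{j<t}\int\big(1+e_t(x,x_j)^2\big)\|A_tK_{(x,x_j)}\|^2d\rho_{\mathcal X}(x).$$
By Minkowski's inequality and Proposition 4, the $L^{p/2}$ norm of their sum given $\mathbf x$ is at most
$$Cp\sum_{j<T}\int\sum_{t>j}\frac{\gamma_t^2}{t-1}\|A_tK_{(x,x_j)}\|^2d\rho_{\mathcal X}(x).$$
Insert the bound on $\omega_t^2$ from (4.4). Its first term contributes $O(p\Lambda_TU_T)$. For its second term, use
$$\frac{\gamma_t^2}{t-1}\Big(\frac tT\Big)^2\le\frac{2\gamma_T}{T}\gamma_t .$$
By the first part of (4.4), each $j$ then contributes $O(p\gamma_T/T)$. The total is $O(p\Theta_T)$.

Now (4.1) gives $[L^{1/2}d_{T+1}]_p\lesssim p^{3/2}\sqrt{\Theta_T}$. Markov's inequality with $p=4+\log(1/\delta)$ shows that, with probability at least $1-\delta$,
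$$\|d_{T+1}\|_\rho^2\lesssim\Theta_T\log^3(2/\delta).$$
Finally, $R_T\le2B_T+2\|d_{T+1}\|_\rho^2$, and $\Theta_T\lesssim U_T+\gamma_T$ for $\theta\ne\frac12$. $\square$

*Proof of Corollary 2.* Let $F(\varepsilon)=\sum_{\lambda_i\le\varepsilon}(\alpha_i^2+\lambda_i^2)$, a bounded nondecreasing function. By (4.6) and $\pi_T(\lambda)\le e^{-\lambda S_T}$,
$$F(1/S_T)\lesssim B_T+V_T\le\int_0^\infty F\Big(\frac v{2S_T}\Big)e^{-v}\,dv .$$
Since $S_T\asymp T^{1-\theta}$ and $S_{T+1}/S_T\to1$, the equivalence in (a) follows from (2.1). In infinite rank, $F(\lambda_i)\ge\lambda_i^2$ and $\lambda_i\to0$ force $a/(1-\theta)\le2$.

In (b), we have $\sum_{\lambda_i\le\varepsilon}\lambda_i^2\asymp\varepsilon^{2-\nu}$ and $\sum_{\lambda_i\le\varepsilon}\alpha_i^2\lesssim\varepsilon^{2-\nu}$. Hence $B_T+V_T\asymp S_T^{-(2-\nu)}$, and (2.1) gives the stated rate. The two exponents coincide at $\theta=\frac{2-\nu}{3-\nu}$. $\square$
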